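\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{hyp}{Hypothesis (H)}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\obj}{\operatorname{obj}}
\newcommand{\unc}{\operatorname{unc}}
\newcommand{\Del}{\operatorname{Del}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{When does local search yield an approximation scheme?\\
A dichotomy for $k$-means and $k$-median in geodesic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

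\begin{document}
\maketitle

\begin{abstract}
We characterize the classes of geodesic metric spaces on which local search with swaps of size $1/\eps^{O(1)}$ is an approximation scheme for $k$-median, $k$-means and uniform facility location, with candidate centers given in the input. They are exactly the classes whose Delaunay graphs, taken with a constant margin, have strongly sublinear separators. On every other class of geodesic spaces, no algorithm achieves ratio $1+\eps$ in time $n^{1/\eps^{O(1)}}$, assuming that SAT needs circuits of size $2^{m^{\Omega(1)}}$ at all large input lengths $m$. Under the same assumption, local search is universal in the following sense. If any algorithm achieves ratio $1+\eps$ on a class of geodesic spaces in time $n^{E(\eps)}$, where $E(\eps)\le 2^{\eps^{-1/25}}$, then local search is an approximation scheme on that class.
\end{abstract}

\section{Introduction}

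This paper asks which metric spaces admit approximation schemes for $k$-median, $k$-means and facility location. In 2016, Cohen-Addad, Klein and Mathieu~\cite{CKM} showed that local search with swaps of $1/\eps^{O(1)}$ centers is such a scheme in minor-free graphs and in Euclidean space of fixed dimension. Independently, Friggstad, Rezapour and Salavatipour~\cite{FRS} showed that local search is a scheme in doubling metrics.

The analysis in~\cite{CKM} rests on small separators in Voronoi diagrams. The same paper observes that small separators in the input graph are not enough. Since then, schemes have been found for further families of metrics, often by dynamic programming, and each of these results gives a sufficient condition. Two questions remain. Is a separator theorem for Voronoi diagrams the only possible reason for local search to succeed? Where local search fails, can a different algorithm succeed?

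We answer both questions for geodesic spaces, in the regime of~\cite{CKM} where the swap size and the exponent of the running time are polynomial in $1/\eps$. The separator theorem is necessary as well as sufficient. Under a circuit lower bound for SAT, no algorithm succeeds where local search fails.

\subsection{Results}

A metric space is \emph{geodesic} if any two points are joined by a curve whose length is their distance. Normed spaces, complete connected Riemannian manifolds and polygonal domains are geodesic. So is a finite connected edge-weighted graph whose edges are viewed as segments. Our results therefore cover every class of such graphs that is closed under subdividing edges.

An \emph{instance in} a space $X$ consists of a finite set $F\subseteq X$ of candidate centers and a finite nonempty set $C\subseteq X$ of clients with positive integer weights $w(c)$. For a fixed integer $p\ge1$, let
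\[
\cost(S)=\sum_{c\in C}w(c)\dist(c,S)^p .
\]
In \emph{$k$-clustering}, the feasible solutions are the $k$-element subsets of $F$ and the objective is $\obj(S)=\cost(S)$. This is $k$-median for $p=1$ and $k$-means for $p=2$. In \emph{uniform facility location}, every nonempty $S\subseteq F$ is feasible and $\obj(S)=f|S|+\cost(S)$ for a given positive integer $f$. A \emph{clustering problem} is either of these, for any fixed $p$.

An instance is presented by its weights and its table of distances, which an algorithm may read to any precision. It has \emph{size} at most $n$ if $|F|$, $f$ and the total weight are at most $n$ and, in the chosen unit of length, all nonzero distances in $F\cup C$ lie in $[1,n]$. Counting weights and distances in unary only strengthens our lower bounds. The ambient space does not count towards the size.

A \emph{scheme} on a class $\X$ of spaces is an algorithm, possibly randomized, that for every sufficiently small $\eps$ returns a $(1+\eps)$-approximate solution to every instance in a space of $\X$. For Algorithm~\ref{alg} we require this of every execution.

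\begin{algorithm}
\caption{Local search with swap size $s$}\label{alg}
\begin{algorithmic}[1]
\State $S\gets$ any feasible solution
\While{some feasible $S'$ has $|S\sd S'|\le s$ and $\obj(S')<(1-\eps^2/|F|)\obj(S)$}
\State $S\gets S'$
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

A solution satisfying the stopping condition can be found in time $n^{O(s)}/\eps^{O(1)}$. With finite precision, one accepts the moves that appear to gain at least half of the required amount.

Our criterion uses the following graph. The margin in its definition discards adjacencies that depend on near-ties.

\begin{defn}\label{def:del}
Let $S\subseteq X$ be a finite set of \emph{sites}. The \emph{Delaunay graph with margin}, $\Del(S)$, has vertex set $S$. Two sites $u,v$ are adjacent if there are $m\in X$ and $r>0$ such that $u$ and $v$ are within distance $r$ of $m$, and all other sites are at distance at least $4r/3$ from $m$.
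\end{defn}

A \emph{balanced separator} of an $n$-vertex graph is a set of vertices whose removal leaves components of at most $2n/3$ vertices.

\begin{theorem}[Characterization]\label{thm:char}
For a class $\X$ of geodesic spaces, the following are equivalent.
\begin{enumerate}
\item[(i)] There is $\alpha>0$ such that, for all large $n$ and every $n$-point set $S$ in a space of $\X$, the graph $\Del(S)$ has a balanced separator of at most $n^{1-\alpha}$ vertices.
\item[(ii)] For every clustering problem, Algorithm~\ref{alg} with $s=1/\eps^{O(1)}$ is a scheme on $\X$.
\item[(iii)] For some clustering problem, Algorithm~\ref{alg} with $s=1/\eps^{O(1)}$ is a scheme on $\X$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:char} is unconditional. To compare local search with other algorithms we need a complexity assumption. It is nonuniform, and it concerns all large input lengths, because the hard point sets of $\X$ may be uncomputable and may occur only at rare sizes.

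\begin{hyp}
There is $c>0$ such that, for all large $m$, no Boolean circuit of size $2^{m^c}$ decides satisfiability of 3-CNF formulas of length $m$.
\end{hyp}

\begin{theorem}[Universality]\label{thm:univ}
Assume (H). Let $\X$ be a class of geodesic spaces, and let $E$ be a nonincreasing function with $1/\eps\le E(\eps)\le 2^{\eps^{-1/25}}$ for small $\eps$. Suppose that some clustering problem has a scheme on $\X$ with running time $n^{E(\eps)}$. Then for every clustering problem there is a constant $a$ such that Algorithm~\ref{alg} with $s=E(\eps^a)^a$ is a scheme on $\X$.
\end{theorem}

The conclusion holds even if the given scheme may open $(1+\eps)k$ centers. Taking $E$ to be a polynomial in $1/\eps$ gives the following.

\begin{cor}[Dichotomy]\label{cor:dich}
Assume (H), and let $\X$ be a class of geodesic spaces. If $\X$ satisfies (i), then local search gives a scheme on $\X$ with running time $n^{1/\eps^{O(1)}}$ for every clustering problem. Otherwise, no clustering problem has any scheme on $\X$ with such a running time.
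\end{cor}

An embedding of constant distortion does not preserve $(1+\eps)$-approximate solutions. Between geodesic spaces, it nevertheless preserves the existence of these schemes.

\begin{cor}\label{cor:bilip}
Let $\X$ and $\X'$ be classes of geodesic spaces, and let $K$ be a constant. Suppose that each space of $\X$ embeds with distortion at most $K$ in a space of $\X'$. If $\X'$ satisfies the conditions of Theorem~\ref{thm:char}, then so does $\X$.
\end{cor}

\subsection{Related work}

In general metrics, Arya et al.~\cite{Arya} showed that the locality gap for $k$-median tends to $3$ as the swap size grows. The use of separators to analyze local search goes back to Mustafa and Ray~\cite{MR} and to Chan and Har-Peled~\cite{CH}. Har-Peled and Quanrud~\cite{HQ} extended it to packing and covering in graphs of polynomial expansion. Voronoi separators in $\R^d$ are due to Bhattiprolu and Har-Peled~\cite{BH}. Delaunay simplices with a margin appear, for a different purpose, in~\cite{BDG}.

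Later work on clustering gave near-linear-time schemes in doubling and partially doubling metrics~\cite{CFS,DHPSY}, nearly tight running times in $\R^d$~\cite{CKSS}, and schemes for bounded highway dimension~\cite{FS}. For planar facility location there is an efficient scheme with uniform opening costs~\cite{CPP1} and a scheme with arbitrary ones~\cite{CPP2}. When $k$ is a parameter, bounded scatter dimension is a general sufficient condition~\cite{Abbasi}, recently applied to spaces that exclude a fat minor~\cite{FLMPP}. Hardness results have concerned particular families, such as high-dimensional Euclidean spaces~\cite{ACKS}.

We know of no earlier necessary and sufficient condition for clustering. The closest analogues concern constraint satisfaction, where treewidth governs exact solvability on a class of constraint graphs~\cite{Grohe,Marx}. For approximation schemes in that setting, Romero, Wrochna and \v{Z}ivn\'y~\cite{RWZ} give a general sufficient condition and raise the possibility that it is necessary.

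\section{Techniques}

\subsection{Separations of two-colored sets}

Local search is analyzed by comparing two solutions, so we use a two-colored, approximate form of Voronoi separator. Let $T\subseteq X$ be a finite set whose points are each red or blue. For $A\subseteq T$, let $\rho_A(x)$ be the radius of the smallest closed ball around $x$ that contains points of $A$ of both colors. If $A$ misses a color, $\rho_A=\infty$. Otherwise $\rho_A$ is $1$-Lipschitz and bounded below by a positive constant.

\begin{defn}
A \emph{$\delta$-separation} of a two-colored $n$-point set $T$ is a pair $(A,B)$ with $A\cup B=T$ such that $|A\cap B|\le\delta n$, both $|A\setminus B|$ and $|B\setminus A|$ are at most $2n/3$, and
\[
\min\{\rho_A(x),\rho_B(x)\}\le(1+\delta)\rho_T(x)\qquad\text{for all }x\in X .
\]
\end{defn}

\begin{theorem}\label{thm:suff}
Fix $p$, let $\eps$ be sufficiently small, and let $\theta=\eps^{6(p+1)}/20$. Let $X$ be any metric space and $n_0\ge2$ an integer. Suppose that every two-colored set of $n>n_0$ points of $X$ has a $(\theta/\log^2n)$-separation. Then Algorithm~\ref{alg} with $s\ge3n_0^2+1/\theta$ has ratio at most $1+\eps$ in $X$, both for $k$-clustering and for uniform facility location.
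\end{theorem}

The proof follows the plan of~\cite{CKM}: divide the two solutions into small regions, and pay for duplicated centers by deleting non-isolated ones. We give it in full because our hypothesis is different.

\subsection{Realizing graphs}

The main step is a converse. One point set without a small separator forces the space to contain \emph{every} subcubic graph of polynomially smaller size, mildly subdivided, in a Delaunay graph. Here \emph{subcubic} means that all degrees are $1$, $2$ or $3$.

\begin{defn}
A graph $H$ is \emph{$\lambda$-realizable} in $X$ if, for some $S\subseteq X$, the graph $\Del(S)$ has a spanning subgraph $\widetilde H$ that is obtained from $H$ by replacing each edge with a path of odd length at most $\lambda$.
\end{defn}

\begin{theorem}\label{thm:real}
Let $n$ be sufficiently large and $n^{-1/200}\le\delta\le1/100$. Let $T$ be a set of $n$ points in a geodesic space $X$. Suppose that either
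\begin{enumerate}
\item[(a)] some two-coloring of $T$ has no $\delta$-separation, or
\item[(b)] $\Del(T)$ has no balanced separator of at most $\delta n$ vertices.
\end{enumerate}
Then every subcubic graph with at most $n^{1/8}$ vertices is $O(\delta^{-6}\log^2n)$-realizable in $X$.
\end{theorem}

The proof has three steps. The set $T$ may involve many distance scales, so we first rescale $X$ conformally, which leaves a single scale. Next we draw the desired graph by short curves, keeping disjoint edges far apart. Finally we tighten the curves until they are almost straight and meet only in T-shaped junctions, and we place new sites along them. Since we choose the spacing of the sites, we control the parity of every path.

Subdividing into odd paths preserves the vertex cover problem, and vertex cover in a Delaunay graph with margin is a special case of clustering. This gives both lower bounds.

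\begin{theorem}\label{thm:lower}
Fix a clustering problem and a class $\X$ of geodesic spaces. For part (b), assume (H) and fix a scheme on $\X$ with running time $n^{E(\eps)}$, where $E$ is nonincreasing and $E(\eps)\ge1/\eps$ for small $\eps$. There is $c>0$ such that the following holds for all large $N$. If every subcubic graph with at most $N$ vertices is $\lambda$-realizable in a space of $\X$, then
\begin{enumerate}
\item[(a)] for $\eps\le c/\lambda$ and $s\le N/10$, Algorithm~\ref{alg} does not achieve ratio $1+\eps$ on $\X$;
\item[(b)] $E\bigl(c/(\lambda\log N)\bigr)\ge N^c$.
\end{enumerate}
\end{theorem}

\subsection{Tightness of the results}

The word ``geodesic'' cannot be removed from Theorem~\ref{thm:univ}.

\begin{prop}\label{prop:tight}
There is a class of finite metric spaces on which uniform facility location is solvable exactly in polynomial time, but Algorithm~\ref{alg} is not a scheme for it with any swap size $s(\eps)$.
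\end{prop}

The proof is in Section~\ref{sec:post}. Our results have three other limitations. The lower bounds use the freedom to choose $F$, so they do not apply when every point of the space must be allowed as a center. We do not know whether the upper bound on $E$ in Theorem~\ref{thm:univ} is needed. Finally, universality does not mean that local search is the fastest scheme: we do not distinguish time $n^{1/\eps}$ from the near-linear running times known in some spaces.

\section{Preliminaries}

Logarithms written $\log$ are in base $2$. Constants hidden in $O(\cdot)$ may depend on $p$. For $a,b\ge0$ and $0<\xi<1$, considering separately $b\le\xi a$ and $b>\xi a$ gives
\begin{equation}\label{eq:detour}
(a+b)^p\le(1+\xi)^pa^p+(2b/\xi)^p=a^p+O(\xi a^p+\xi^{-p}b^p).
\end{equation}

\subsection{Delaunay graphs with margin}

If $S'\subseteq S$, every edge of $\Del(S)$ between sites of $S'$ is an edge of $\Del(S')$.

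\begin{lem}\label{lem:wit}
Let $uv$ be an edge of $\Del(S)$ in a geodesic space.
\begin{enumerate}
\item[(a)] There is a \emph{witness} $(m,r)$ with $\dist(m,u)=\dist(m,v)=r\le4\dist(u,v)$ and all other sites at distance at least $4r/3$ from $m$. In particular, all other sites are at distance at least $r/3\ge\dist(u,v)/6$ from $u$.
\item[(b)] There is a point $x$ with $\dist(x,v)=\frac76\dist(x,u)>0$ and all other sites at distance at least $\frac43\dist(x,u)$ from $x$.
\item[(c)] Let the \emph{link} of $uv$ consist of geodesics from $m$ to $u$ and from $m$ to $v$. A point at distance less than $r/6$ from the link has all its nearest sites in $\{u,v\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $(m,r)$ from Definition~\ref{def:del}. If $r>4\dist(u,v)$, replace it by $(u,\dist(u,v))$. This is valid because the other sites are at distance at least $r/3$ from $u$. Now lower $r$ to the distance from $m$ to the farther of $u$ and $v$. Move $m$ along a geodesic towards that site, decreasing $r$ at the same rate. The other sites stay at distance at least $4r/3$. By continuity, $m$ becomes equidistant from $u$ and $v$, which gives (a). If we then move $m$ towards $u$ in the same way, the ratio $\dist(m,v)/\dist(m,u)$ goes from $1$ to $\infty$, which gives (b). For (c), every point of the link is closer to one of $u,v$ than to any other site by at least $r/3$.
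\end{proof}

Both settings of~\cite{CKM} satisfy condition (i). In a graph, subdivide the edges at the sites and witnesses, and contract the Voronoi cells as in~\cite{CKM}. By (c), the resulting minor contains $\Del(S)$, so in a minor-free class the separator theorem of~\cite{AST} applies. In $\R^d$, put around each site a ball of half its nearest-neighbor distance. By (a), $\Del(S)$ is contained in the $12$-overlap graph of these balls, which has separators of size $O(n^{1-1/d})$~\cite{MTTV}.

\subsection{Conformal rescaling}\label{sec:conf}

Let $X$ be geodesic and let $\rho:X\to(0,\infty)$ be $1$-Lipschitz. The \emph{$\rho$-length} of a rectifiable curve is the integral of $1/\rho$ along it. Let $d_\rho(x,y)$ be the infimum of the $\rho$-lengths of curves from $x$ to $y$. This is a version of the quasihyperbolic metric~\cite{GP}. After traveling a distance $z$ from $x$, the value of $\rho$ lies between $\rho(x)-z$ and $\rho(x)+z$. Integrating the upper bound along an arbitrary curve, and the lower bound along a geodesic, gives
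\begin{equation}\label{eq:conf}
1-e^{-d_\rho(x,y)}\le\frac{\dist(x,y)}{\rho(x)}\le e^{d_\rho(x,y)}-1 .
\end{equation}

\subsection{Divisions}

\begin{lem}\label{lem:div}
Under the hypothesis of Theorem~\ref{thm:suff}, every two-colored set $T$ is a union of nonempty \emph{regions} $R_1,R_2,\dots$ such that $|R_i|\le n_0$, $\sum_i|R_i|\le(1+5\theta)|T|$, and $\min_i\rho_{R_i}(x)\le(1+5\theta)\rho_T(x)$ for all $x\in X$.
\end{lem}

\begin{proof}
Recursively replace each set of $n>n_0$ points by the two sides of a $(\theta/\log^2n)$-separation. Each side has at most $3n/4$ points. Along any branch of the recursion, the parameters $\delta$ therefore sum to at most $\theta\sum_{j\ge0}(1+j\log\frac43)^{-2}\le4\theta$. So the product of the factors $1+\delta$ is at most $e^{4\theta}\le1+5\theta$, which gives the last property. For the second, divide the size of each set by the product of these factors over its proper ancestors. The values of two children sum to at most the value of their parent.
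\end{proof}

\section{Separations suffice: Proof of Theorem~\ref{thm:suff}}

Let $L,G\subseteq F$ be nonempty. Color $L\setminus G$ red and $G\setminus L$ blue, and apply Lemma~\ref{lem:div} to $T=L\sd G$. There are at most $2|F|$ regions. Let $A_i$ be the set of red points that lie in $R_i$ and in no other region, and let $B_i$ be the set of blue points of $R_i$. Put $z_i=|B_i|-|A_i|$. For a set $J$ of indices, define the mixed solution
\[
M_J=\Bigl(L\setminus\bigcup_{i\in J}A_i\Bigr)\cup\bigcup_{i\in J}B_i .
\]
Write $\ell_c=\dist(c,L)^p$ and $g_c=\dist(c,G)^p$.

\begin{lem}\label{lem:swap}
We have $\sum_iz_i\le|G|-|L|+5\theta|L\sd G|$. Moreover, for every partition of the indices into groups $J$, each $M_J$ is nonempty and
\[
\sum_J\bigl(\cost(M_J)-\cost(L)\bigr)\le\cost(G)-\cost(L)+O(\theta)\bigl(\cost(L)+\cost(G)\bigr).
\]
\end{lem}

\begin{proof}
A point that lies in $\mu$ regions contributes $1+(\mu-1)$ to $\sum z_i$ if it is blue, and at most $-1+(\mu-1)$ if it is red. This gives the first claim.

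Fix a client $c$ with nearest centers $\ell\in L$ and $g\in G$. At most one group $J_0$ closes $\ell$, and no other group increases the cost of $c$. We claim that $\dist(c,M_{J_0})^p\le(1+5\theta)^p\max\{\ell_c,g_c\}$. If $g\in L$, then $g$ stays open. Otherwise $\ell$ is red and $g$ is blue, so $\rho_T(c)^p=\max\{\ell_c,g_c\}$. Some region $R_i$ has a red and a blue point within $(1+5\theta)\rho_T(c)$ of $c$. If $i\in J_0$, the blue one is in $M_{J_0}$. If $i\notin J_0$, the red one is. This proves the claim, and shows that every $M_J$ is nonempty.

If $g_c\ge\ell_c$, the total change for $c$, per unit of weight, is thus at most $(1+5\theta)^pg_c-\ell_c$. If $g_c<\ell_c$, then $g$ is blue. A group that opens $g$ contributes at most $g_c-\ell_c$, and $J_0$, if it is a different group, contributes $O(\theta)\ell_c$. Summing over the clients proves the lemma.
\end{proof}

From now on, $L$ is the output of Algorithm~\ref{alg} and $G$ is an optimal solution.

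\subsection{Facility location}

Use groups of one region each. Every $M_J$ is within the swap size of $L$, so the stopping condition and Lemma~\ref{lem:swap} give
\[
-2\eps^2\obj(L)\le\sum_J\bigl(\obj(M_J)-\obj(L)\bigr)\le\obj(G)-\obj(L)+O(\theta)\bigl(\obj(L)+\obj(G)\bigr).
\]
Hence $\obj(L)\le(1+O(\eps^2))\obj(G)\le(1+\eps)\obj(G)$.

\subsection{Exactly $k$ centers}

Let $\Phi=\cost(L)+\cost(G)$. The stopping condition implies
\begin{equation}\label{eq:stop}
\cost(S)\ge(1-\eps^2/|F|)\cost(L)\quad\text{whenever } S\subseteq F,\ 1\le|S|\le k,\ |S\sd L|\le s,
\end{equation}
since such a set can be completed to $k$ centers using points of $L$. The next lemma is a form of the deletion theorem of~\cite{CKM}. Its proof is in Section~\ref{sec:post}.

\begin{lem}\label{lem:delete}
There are an integer $m\ge0$ and a nonempty set $G^*\subseteq F$ such that $|L\sd G^*|\le2m$, $|G^*|\le k-\lfloor20\theta m\rfloor$ and $\cost(G^*)\le\cost(G)+O(\eps^2)\Phi$.
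\end{lem}

It suffices to show that $\cost(L)\le\cost(G^*)+O(\eps^2)\Phi$. If $2m\le1/\theta$, this follows from~\eqref{eq:stop}. Otherwise $\lfloor20\theta m\rfloor\ge10\theta m$. Form the regions for $L$ and $G^*$. By Lemma~\ref{lem:swap}, $\sum_iz_i\le-10\theta m+5\theta\cdot2m=0$.

As in~\cite{CM}, we split the indices into groups of at most $2n_0+1$, each with $\sum_{i\in J}z_i\le0$. Add dummy terms equal to $1$ until the total is zero. Order the terms so that each has sign opposite to the preceding partial sum whenever that sum is nonzero. All partial sums then lie in $[-n_0,n_0]$. By the pigeonhole principle, some nonempty block of at most $2n_0+1$ terms sums to zero. Remove it and repeat. At the end, discard the dummies.

Each $M_J$ now has at most $k$ centers, and $|M_J\sd L|\le(2n_0+1)n_0\le s$. Summing~\eqref{eq:stop} over the groups and using Lemma~\ref{lem:swap} gives $-2\eps^2\cost(L)\le\cost(G^*)-\cost(L)+O(\theta)\Phi$. This completes the proof of Theorem~\ref{thm:suff}.\qed

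\section{Spaces without separators: Proof of Theorem~\ref{thm:real}}

Fix a geodesic space $X$ and a function $\rho$ as in Section~\ref{sec:conf}. In Sections~\ref{sec:route} and~\ref{sec:straight}, ``length'' and ``distance'' refer to $\rho$-length and $d_\rho$, and curves are parametrized by $\rho$-length.

\begin{defn}
A \emph{$(\Lambda,\tau)$-drawing} of a graph maps each vertex to a point of $X$, and each edge to a curve of length at most $\Lambda$ between the images of its ends. The curves of vertex-disjoint edges must be at distance at least $\tau$.
\end{defn}

\subsection{Drawing a graph}\label{sec:route}

The last step of the next proof samples paths from a family of low congestion. This idea was used for induced minors by Korhonen and Lokshtanov~\cite{KL}, and for fat minors by Bonnet, Le, Pilipczuk and Pilipczuk~\cite{BLPP}. The first step is ball growing, as in~\cite{PRS}.

Let $\Gamma$ be a family of curves whose ends lie in an $n$-point set $T$, and let $\beta>0$. For finite $Y\subseteq X$, let $\Gamma_Y$ be the graph on $T$ that has an edge for each curve of $\Gamma$ at distance more than $\beta$ from $Y$. Call $\Gamma$ \emph{$\beta$-robust} if its curves have length at most $1/\beta$, and $\Gamma_Y$ has a component of more than $2n/3$ vertices whenever $|Y|\le\beta n$.

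\begin{lem}\label{lem:route}
Let $n$ be large and $n^{-1/100}\le\beta\le1/100$. If a $\beta$-robust family exists, then every graph with at most $n^{1/7}$ edges has a $(\Lambda,\beta/8)$-drawing, where $\Lambda=6\beta^{-2}\ln n$.
\end{lem}

\begin{proof}
\emph{Step 1: one shallow tree.} Let $|Y|\le\beta n/2$. Pick a vertex of $\Gamma_Y$ and grow a breadth-first ball around it until the next layer has at most $\beta/2$ times as many vertices as the ball. This happens within $3\beta^{-1}\ln n$ hops. Remove the ball and the layer, and repeat in the remaining graph. The union $Y'$ of the layers has at most $\beta n/2$ points. Every component of $\Gamma_{Y\cup Y'}$ is a single vertex or lies within one ball, so some ball $U$ has more than $2n/3$ vertices. Thus every $v\in U$ is joined to a common root by a curve $P(v)$ that has length at most $\Lambda/2$ and is at distance more than $\beta$ from $Y$.

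\emph{Step 2: many trees that rarely meet.} Let $K=\lceil n^{1/3}\rceil$ and $D=2\Lambda/\beta+1=O(n^{0.03}\ln n)$. In round $i=1,\dots,K$, apply Step 1 with $Y=Y_1\cup\dots\cup Y_{i-1}$ to obtain a set $U_i$ and curves $P_i(v)$. Call a point of $X$ \emph{$i$-heavy} if it is within $\beta/4$ of $P_i(v)$ for at least $n^{2/3}$ vertices $v\in U_i$. Let $Y_i$ be a maximal set of $i$-heavy points with pairwise distances more than $\beta$.

A curve of length $\Lambda/2$ comes within $\beta/4$ of at most $D$ points of $Y_i$, since it travels more than $\beta/2$ between any two of these encounters. So $|Y_i|\le Dn^{1/3}$. As $KDn^{1/3}\le\beta n/2$, Step 1 applies in every round.

Let $i<j$ and $v'\in U_j$. Every $i$-heavy point is within $\beta$ of $Y_i$, so $P_j(v')$ contains no such point. Choose at most $D$ points on $P_j(v')$ so that the whole curve is within $\beta/8$ of them. A curve $P_i(v)$ that comes within $\beta/8$ of $P_j(v')$ comes within $\beta/4$ of a chosen point. Hence this happens for at most $Dn^{2/3}$ vertices $v$.

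Say that $(i,v)$ and $(j,v')$ \emph{conflict} if $i=j$, or if $P_i(v)$ and $P_j(v')$ are within $\beta/8$ of each other. The number of ordered conflicting pairs is at most
\[
Kn^2+K^2n\cdot Dn^{2/3}\le2Dn^{-1/3}(Kn)^2 .
\]

\emph{Step 3: sampling.} Let $T'$ consist of the points that lie in at least $3K/5$ of the sets $U_i$. Since $|U_i|>2n/3$, averaging gives $|T'|\ge n/6$. Any two points of $T'$ lie together in at least $K/5$ of the sets.

Map each vertex $a$ of the given graph to an independent uniform point $v_a\in T'$. For each edge $e=ab$, independently choose a uniform round $i_e$ among those with $v_a,v_b\in U_{i_e}$. Draw $e$ by joining $P_{i_e}(v_a)$ and $P_{i_e}(v_b)$ at their root.

The pair $(i_e,v_a)$ takes any given value with probability at most $30/(Kn)$, and the pairs belonging to vertex-disjoint edges are independent. So two such edges have a conflict with probability $O(Dn^{-1/3})$. The probability that this happens for some two is $O(Dn^{2/7-1/3})=O(Dn^{-1/21})=o(1)$.
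\end{proof}

\subsection{Finding a robust family}

\begin{lem}\label{lem:robust}
In both cases of Theorem~\ref{thm:real}, there is a $(\delta/8)$-robust family with ends in $T$, for some $1$-Lipschitz function $\rho$ that is bounded below by a positive constant.
\end{lem}

\begin{proof}
Let $\beta=\delta/8$. By~\eqref{eq:conf}, $d_\rho(q,y)\le\beta$ implies $\dist(q,y)\le2\beta\rho(q)$. For $Y\subseteq X$, let $Z(Y)\subseteq T$ contain one nearest point of $T$ for each $y\in Y$, in the original metric.

\emph{Case (a).} Both colors occur, since otherwise any balanced partition is a $\delta$-separation. Let $\rho=\rho_T$. Call $x\in X$ \emph{thick} if $\rho(y)\ge\delta\rho(x)/2$ for every $y$ with $\dist(x,y)\le\rho(x)$. For each thick $x$, let $\gamma_x$ consist of geodesics from $x$ to a nearest red point and to a nearest blue point. Along $\gamma_x$, the function $\rho$ lies between $\delta\rho(x)/2$ and $2\rho(x)$. So the $\rho$-length of $\gamma_x$ is at most $4/\delta\le1/\beta$. Let $\Gamma$ be the family of these curves.

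Suppose that $|Y|\le\beta n$ and that all components of $\Gamma_Y$ have at most $2n/3$ vertices. Group the components into two sets $A_0,B_0$ of at most $2n/3$ vertices each. Let $A=A_0\cup Z(Y)$ and $B=B_0\cup Z(Y)$. We obtain a contradiction by showing that $(A,B)$ is a $\delta$-separation. The size conditions hold, so it remains to check the inequality at each point $x$.

Let $x$ be thick. If $\gamma_x$ is an edge of $\Gamma_Y$, its two ends lie on the same side and we are done. Otherwise there are $q\in\gamma_x$ and $y\in Y$ with $\dist(q,y)\le2\beta\rho(q)\le\delta\rho(x)/2$. The point $q$ lies on a geodesic from $x$ to an end $u$ of $\gamma_x$. The point $z\in Z(Y)$ chosen for $y$ satisfies
\[
\dist(x,z)\le\dist(x,q)+\dist(q,y)+\dist(y,u)\le\dist(x,u)+2\dist(q,y)\le(1+\delta)\rho(x).
\]
Since $z$ lies on both sides, it shares a side with the end of $\gamma_x$ that has the other color. So the inequality holds at $x$.

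If $x$ is not thick, take $y$ with $\dist(x,y)\le\rho(x)$ and $\rho(y)<\delta\rho(x)/2$. As $\rho$ is bounded below, we may assume by induction that the inequality holds at $y$, say for $A$. Then $\rho_A(x)\le\dist(x,y)+(1+\delta)\rho(y)\le(1+\delta)\rho(x)$.

\emph{Case (b).} Let $\rho(x)$ be the distance from $x$ to its second nearest point of $T$. Let $\Gamma$ consist of the links of the edges of $\Del(T)$. Consider an edge $uv$ with witness $(m,r)$, and a point $q$ on its link. Both $u$ and $v$ are within $2r$ of $q$. One of them is at distance at least $\dist(u,v)/2\ge r/8$ from $q$, and all other sites are at distance at least $r/3$. So $r/8\le\rho(q)\le2r$, and the link has $\rho$-length at most $16\le1/\beta$.

If $d_\rho(q,y)\le\beta$ for some $y\in Y$, then $\dist(q,y)\le4\beta r<r/6$, and $Z(Y)$ contains $u$ or $v$ by Lemma~\ref{lem:wit}(c). Hence $\Gamma_Y$ contains $\Del(T)-Z(Y)$. When $|Y|\le\beta n$, that graph has a component of more than $2n/3$ vertices.
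\end{proof}

\subsection{Straightening the drawing}\label{sec:straight}

Let $\Lambda\ge1\ge\tau>0$, and set
\[
t=\tau/10,\qquad M=25\Lambda/t^2,\qquad\sigma=\frac1{40000M}=\frac{t^2}{10^6\Lambda}.
\]
Write $\langle z\rangle=\min\{|z|,10\sigma\}-\sigma/100$. A curve $\gamma:[0,l]\to X$ from a set $P$ to a set $P'$ is \emph{taut} if, for all $z,z'\in[0,l]$,
\[
d_\rho(\gamma(z),\gamma(z'))\ge\langle z-z'\rangle,\qquad
d_\rho(\gamma(z),P)\ge\langle z\rangle,\qquad
d_\rho(\gamma(z),P')\ge\langle l-z\rangle .
\]

\begin{lem}\label{lem:taut}
Let $\Omega$ be a curve of length at most $5\Lambda$, and let $0<a\le2t$. Let $P,P'$ be sets at distance at least $t$ from each other, each containing a point at distance less than $a$ from $\Omega$. Then there is a taut curve from $P$ to $P'$, of length at most $6\Lambda$, all of whose points are at distance less than $a+t$ from $\Omega$.
\end{lem}

\begin{proof}
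Let $\varphi(x)=1+M\max\{0,d_\rho(x,\Omega)-a\}$. This function is $M$-Lipschitz for $d_\rho$. The \emph{energy} of a curve is the integral of $\varphi$ along it with respect to length. Going from $P$ to $\Omega$, along $\Omega$, and on to $P'$ takes energy at most $5\Lambda+2a$. Let $\gamma$ be a curve from $P$ to $P'$ whose energy is within $\sigma/200$ of the infimum. Its energy, and hence its length, is at most $6\Lambda$.

Suppose that $\gamma$ has a point at distance at least $a+t$ from $\Omega$. As $\gamma$ has length at least $t$, it has a subcurve of length $t/2$ through that point. On this subcurve $\varphi\ge Mt/2$. The energy is then at least $Mt^2/4>6\Lambda$, a contradiction.

For tautness, suppose that $b=d_\rho(\gamma(z),\gamma(z'))<10\sigma$. Let $h=\min\{|z-z'|,10\sigma\}$ and $\varphi_0=\varphi(\gamma(z))\ge1$. The subcurve between the two points has energy at least $h(\varphi_0-10\sigma M)$. It can be replaced by a curve of length arbitrarily close to $b$, on which $\varphi\le\varphi_0+10\sigma M$. By the choice of $\gamma$,
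\[
(h-b)\varphi_0\le10\sigma M(h+b)+\sigma/200\le200\sigma^2M+\sigma/200=\sigma/100 .
\]
So $b\ge\langle z-z'\rangle$. The other two inequalities follow from the same calculation, replacing an initial part of $\gamma$ by a short curve from $P$, or a final part by a short curve to $P'$.
\end{proof}

Given a subcubic graph $H$, define $H^+$ as follows. Replace each vertex $u$ by a path $u_0u_1\cdots u_5$. Give the edges at $u$ distinct indices from $\{0,1,2\}$. Replace an edge $uv$ that has index $i$ at $u$ and index $j$ at $v$ by the edge $u_{2i}v_{2j}$.

\begin{lem}\label{lem:straight}
If $H^+$ has a $(\Lambda,\tau)$-drawing, then $H$ is $O(\Lambda^2/\tau^2)$-realizable in $X$.
\end{lem}

\begin{proof}
For a vertex $u$, let $\Omega_u$ be the curve that draws $u_0\cdots u_5$. For an edge $e=uv$ with indices $i$ and $j$, let $\Omega_e$ be the curve that draws $u_{2i+1}u_{2i}v_{2j}v_{2j+1}$. Any two of these curves are at distance at least $\tau=10t$, except for $\Omega_u$ and $\Omega_e$ with $u\in e$.

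\emph{Spines and rungs.} Lemma~\ref{lem:taut} with $a=t$ gives a taut curve $P_u$ between the ends of $\Omega_u$ that stays at distance less than $2t$ from $\Omega_u$. Call it the \emph{spine} of $u$. For each $i\in\{0,1,2\}$, the spine has a point at distance less than $2t$ from the curve of $u_{2i}u_{2i+1}$. For $i=0$ and $i=2$, take an end of the spine. For $i=1$, the spine would otherwise be covered by the open $2t$-neighborhoods of the curves of $u_0u_1u_2$ and $u_3u_4u_5$. These are disjoint and it meets both, which contradicts its connectedness.

For each edge $e=uv$, Lemma~\ref{lem:taut} with $a=2t$ now gives a taut curve from $P_u$ to $P_v$ that stays at distance less than $3t$ from $\Omega_e$. Call it the \emph{rung} of $e$, and call its ends \emph{junctions}. Any two of the spines and rungs are at distance at least $4t$, except for a rung and one of its two spines. In particular, distinct junctions are at distance at least $4t\ge10^7\sigma$.

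\emph{Sites.} Cut each part of a spine between consecutive junctions into \emph{pieces} of length in $[4\sigma,4.1\sigma]$. Cut each rung into pieces of length in $[3\sigma,3.1\sigma]$. A rung is long enough that we may choose the parity of its number of pieces. Let $S$ be the set of ends of pieces.

Represent $u$ by a junction on $P_u$, taking the middle one if there are three. The pieces then form a subdivision of $H$. The path for each edge contains exactly one rung and has $O(\Lambda/\sigma)=O(\Lambda^2/\tau^2)$ pieces. Choose the parities so that all these paths are odd.

\emph{Margins.} Let $m$ be the midpoint of a piece. We compare its distance to the ends of that piece with its distance to the other sites. Sites not mentioned below are at distance at least $4t$.

Suppose that the piece is on a spine. Its ends are within $2.05\sigma$ of $m$. By tautness of the spine, its other sites are at distance at least $5.99\sigma$. By tautness of the rungs attached to the spine, their interior sites are at distance at least $2.99\sigma$.

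Suppose that the piece is on a rung. Its ends are within $1.55\sigma$ of $m$, and the other sites of the rung are at distance at least $4.49\sigma$. Let $P$ be one of the two spines of the rung, and let $y$ be their junction. If $y$ is not an end of the piece, then $d_\rho(m,P)\ge4.49\sigma$. If it is, the other sites on $P$ are at distance at least $3.99\sigma$ from $y$, and so at least $2.44\sigma$ from $m$.

In both cases there is $a\le2.05\sigma$ such that the ends of the piece are within $a$ of $m$ and all other sites are at distance at least $1.45a$. Together with tautness, this also shows that the sites are distinct points. Since $a$ is tiny, $(1-e^{-1.45a})/(e^a-1)\ge4/3$. By~\eqref{eq:conf}, the ends of each piece are adjacent in $\Del(S)$, taken in the original metric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
If $H$ has at most $n^{1/8}$ vertices, then $H^+$ has at most $n^{1/7}$ edges. Also $\delta/8\ge n^{-1/100}$. Lemmas~\ref{lem:robust} and~\ref{lem:route} give a drawing of $H^+$ with $\Lambda=O(\delta^{-2}\log n)$ and $\tau=\delta/64$. Apply Lemma~\ref{lem:straight}.
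\end{proof}

\section{Lower bounds: Proof of Theorem~\ref{thm:lower}}

Let $\widetilde H$ realize a subcubic graph $H$. Let $M$ now denote the number of edges of $\widetilde H$, and let $2j$ be its number of subdividing vertices. We use the usual encoding of vertex cover as clustering (compare~\cite{ACKS}). Take $F=V(\widetilde H)$. For each edge of $\widetilde H$, with witness $(m,r)$, put a client of weight $r^{-p}$ at $m$. For facility location, take $f=1/3$.

We work with these real values. After a common scaling they can be rounded to integers, changing all objective values by a factor arbitrarily close to $1$.

Let $\unc(S)$ be the number of edges of $\widetilde H$ with no end in $S$. A client pays $1$ if its edge is covered, and at least $4/3$ otherwise. So
\begin{equation}\label{eq:vc}
\cost(S)\ge M+\unc(S)/3,\qquad\text{and }\cost(S)=M\text{ if }\unc(S)=0 .
\end{equation}

\begin{lem}\label{lem:vc}
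A vertex cover of $H$ extends to one of $\widetilde H$ by adding $j$ vertices. Conversely, for every $S\subseteq F$, the graph $H$ has a vertex cover that contains $S\cap V(H)$ and has size at most $|S|+\unc(S)-j$.
\end{lem}

\begin{proof}
Covering a path with $2i$ interior vertices takes at least $i$ of them. If an end is chosen, $i$ suffice. If neither end is chosen, at least $i+1$ are needed. This gives the first claim. For the second, add at most $\unc(S)$ vertices to $S$ to cover $\widetilde H$. Then discard the subdividing vertices, and add one end of each edge of $H$ that is left uncovered.
\end{proof}

\subsection{Local search}

There is a constant $\kappa\in(0,1]$ such that, for every large even $N'$, some cubic bipartite graph on $N'$ vertices has at least $\kappa|U|$ edges leaving every set $U$ of at most $N'/2$ vertices. A random such graph will do; see~\cite{HLW}. Let $H$ be one with $N'\in\{N-1,N\}$, and let $L_0,G_0$ be its sides. Its realization $\widetilde H$ is bipartite, with sides $L\supseteq L_0$ and $G\supseteq G_0$ of the same size $k=N'/2+j$.

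For each $u\in G_0$, choose an edge $uv$ of $\widetilde H$ and add a client at the point $x$ of Lemma~\ref{lem:wit}(b). Choose its weight so that it pays $\kappa/9$ less at $u$ than at $v$. In $L$ this client is served by $v$ and pays at most $7\kappa/9$. It can pay less only if $u$ is opened.

Both $L$ and $G$ are vertex covers of $\widetilde H$. So $\obj(L)=O(\lambda N')$ and $\obj(G)=\obj(L)-\kappa N'/18$. Thus $L$ is worse than the optimum by a factor $1+\Omega(1/\lambda)$.

We show that no small swap improves $L$. Let $S$ be feasible with $|S\sd L|\le N/10\le N'/8$. By~\eqref{eq:vc}, in both problems,
\begin{equation}\label{eq:gain}
\obj(S)-\obj(L)\ge\tfrac13\bigl(|S|-k+\unc(S)\bigr)-\tfrac\kappa9|S\cap G_0| .
\end{equation}
Let $W$ be the vertex cover of $H$ given by Lemma~\ref{lem:vc}. Put $A=L_0\setminus W$ and $B=W\cap G_0$. Then
\[
|B|-|A|=|W|-N'/2\le|S|-k+\unc(S).
\]
The set $A$ has at most $N'/8$ vertices, and its neighborhood $B'$ in $H$ is contained in $B$. The set $A\cup B'$ has at most $N'/2$ vertices, and exactly $3(|B'|-|A|)$ edges leave it. Hence $|A|\le(1-\kappa/3)|B'|\le(1-\kappa/3)|B|$. It follows that $|B|-|A|\ge\kappa|S\cap G_0|/3$, so the right side of~\eqref{eq:gain} is nonnegative.

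If the weights are rounded finely enough, Algorithm~\ref{alg} started at $L$ stops at once. This proves (a).

\subsection{Arbitrary algorithms}

By the PCP theorem~\cite{ALMSS,PY}, there is $\kappa'>0$ for which the following is NP-hard. Given a subcubic graph $H$ and an integer $k_0\le|V(H)|$, decide whether $H$ has a vertex cover of size at most $k_0$, or none of size less than $k_0+\kappa'|V(H)|$. So (H) gives a constant $c_0>0$ such that, for all large $h$, no circuit of size $2^{h^{c_0}}$ solves this gap problem on graphs with at most $h$ vertices.

A realization of $H$ may be hard to find. We therefore realize one universal graph and build it into the circuit.

\emph{The universal graph.} Let $h=\lfloor\sqrt N/7\rfloor$ and $b=\lceil\log3h\rceil$. Take $h$ hub vertices, and join each to the roots of three complete binary trees of depth $b$. For every two of the $3h$ trees, add an edge between a leaf of one and a leaf of the other, using each leaf at most once. The resulting graph $U$ is subcubic, has at most $37h^2\le N$ vertices, and has diameter $O(\log N)$. Fix a $\lambda$-realization $\widetilde U$ of $U$, with witnesses.

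Given a subcubic $H$ with at most $h$ vertices, map its vertices to distinct hubs, and assign a different tree to each edge at a vertex. Each edge of $H$ becomes a path of odd length $2b+3$ in $U$, and these paths are internally disjoint. In polynomial time we thus find a realization $\widetilde H\subseteq\widetilde U$ with $M=O(|V(H)|\lambda\log N)$ edges.

\emph{The test.} Let $k=k_0+j$, which is at most $2M$. Let $\eps_0=1/\lceil c_1\lambda\log N\rceil$ for a large constant $c_1$. Round the weights within a factor $1+\eps_0$, and run the scheme with parameter $\eps_0$. Accept if its output $S$ satisfies
\[
|S|+\unc(S)<k+\kappa'|V(H)| .
\]
By Lemma~\ref{lem:vc}, we never accept a no-instance. On a yes-instance, $\widetilde H$ has a vertex cover of size $k$. By~\eqref{eq:vc}, a $(1+\eps_0)$-approximate solution of either problem then has $|S|+\unc(S)\le k+O(\eps_0M)$. This remains true if the scheme opens $(1+\eps_0)k$ centers. So we accept when $c_1$ is large enough.

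\emph{The size of the circuit.} By Lemma~\ref{lem:wit}(a), the distances $\dist(u,v)$ for adjacent edges of $\widetilde U$ differ by a factor at most $6$, and each witness radius is within a factor $4$ of this distance for its edge. Witnesses $(m,r)$ and $(m',r')$ of distinct edges satisfy
\[
\dist(m,m')\ge\max\{4r/3-r',\,4r'/3-r\}\ge(r+r')/6 .
\]
Since $\widetilde U$ has diameter $O(\lambda\log N)$, all nonzero distances between sites and witnesses are within a factor $2^{O(\lambda\log N)}$ of each other. The same holds for the weights. The instance therefore has size $n=2^{O(1/\eps_0)}$.

Build into the circuit the graph $\widetilde U$, the rounded weights, and the distances to the precision that the scheme has time to read. If the scheme is randomized, repeat it polynomially many times and fix coins that work for all inputs $(H,k_0)$. The circuit has size $2^{O(E(\eps_0)/\eps_0)}\le2^{O(E(\eps_0)^2)}$. Hence $E(\eps_0)=\Omega(h^{c_0/2})$. As $E$ is nonincreasing, (b) follows for small enough $c$.\qed

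\section{The dichotomy: Proofs of Theorems~\ref{thm:char} and~\ref{thm:univ}}

Call $\X$ \emph{rich} if, for every $\gamma>0$, there are arbitrarily large $N$ such that every subcubic graph with at most $N$ vertices is $N^\gamma$-realizable in a space of $\X$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We show that the three conditions all hold if $\X$ is not rich, and all fail if it is.

Suppose that $\X$ is not rich, and let $\gamma$ witness this. Let $\alpha=\min\{\gamma/50,1/200\}$. With $\delta=n^{-\alpha}$ and $N=\lfloor n^{1/8}\rfloor$, the bound in Theorem~\ref{thm:real} is at most $N^\gamma$ for large $n$. So neither case of that theorem occurs for large $n$. The absence of case (b) is condition (i). By the absence of case (a), every large two-colored $n$-point set has an $n^{-\alpha}$-separation. For small $\theta$ and $n>\theta^{-2/\alpha}$ we have $n^{-\alpha}\le\theta/\log^2n$. Theorem~\ref{thm:suff} with $n_0=\lceil\theta^{-2/\alpha}\rceil$ gives (ii), and hence (iii).

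Suppose that $\X$ is rich, and consider the swap size $s=\eps^{-a}$. Take $\gamma=1/(2a)$ and $\eps=c/N^\gamma$. Then $s=O(\sqrt N)$, so by Theorem~\ref{thm:lower}(a) local search fails for arbitrarily small $\eps$. Thus (iii) and (ii) fail.

Finally, suppose that a rich class satisfied (i) with exponent $\alpha<1$. Every subgraph of $\Del(S)$ is contained in the Delaunay graph of its own vertex set. Separating recursively shows that $\Del(S)$ has treewidth $O(|S|^{1-\alpha})$. Now take $\gamma=\alpha$ and realize a cubic expander on $N-1$ or $N$ vertices. This gives a set $S$ of $O(N^{1+\alpha})$ points such that $\Del(S)$ has treewidth $\Omega(N)$. That contradicts the bound $O(N^{1-\alpha^2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $c$ be the constant of Theorem~\ref{thm:lower} for the given scheme, and let $b=\max\{20,9/c\}$. For small $\theta$, put $n_0=\lceil E(\theta^{22})^b\rceil$. We claim that, in every space of $\X$, each two-colored set of $n>n_0$ points has a $\delta$-separation with $\delta=\theta/\log^2n$.

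Suppose not. Since $n>\theta^{-440}$, the number $n$ is large and $\delta\ge n^{-1/200}$. So Theorem~\ref{thm:real} applies, with $N=\lfloor n^{1/8}\rfloor$ and $\lambda=O(\theta^{-6}\log^{14}n)$. Let $\mu=\max\{1/\theta,\log n\}$. Then $\lambda\log N=O(\mu^{21})$, and Theorem~\ref{thm:lower}(b) gives
\[
E(\mu^{-22})\ge N^c\ge n^{c/9}.
\]
If $\mu=\log n$, the left side is at most $2^{(\log n)^{22/25}}=n^{o(1)}$. If $\mu=1/\theta$, it is less than $n^{1/b}\le n^{c/9}$. Both are contradictions, which proves the claim.

Now apply Theorem~\ref{thm:suff}. Its swap size $3n_0^2+1/\theta$ is at most $E(\eps^a)^a$ for a suitable constant~$a$.
\end{proof}

Corollary~\ref{cor:dich} follows from the two theorems.

\begin{proof}[Proof of Corollary~\ref{cor:bilip}]
Suppose that $\X$ fails (i). For every small $\alpha>0$, case (b) of Theorem~\ref{thm:real} then occurs in some $X\in\X$, with $\delta=n^{-\alpha}$ and $n$ arbitrarily large. As in the proof of that theorem, we obtain a function $\rho$ and $(\Lambda,\tau)$-drawings of the graphs $H^+$ in $X$.

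Let $\psi$ embed $X$ in $X'\in\X'$, with units chosen so that distances grow by factors in $[1,K]$. Define $\rho'(y)=\inf_x\{\rho(x)+\dist(y,\psi(x))\}$ on $X'$. This function is positive and $1$-Lipschitz, and $\rho'\circ\psi=\rho$. So $\psi$ increases rescaled lengths by a factor at most $K$. By~\eqref{eq:conf}, points at $d_\rho$-distance at least $\tau$ have images at $d_{\rho'}$-distance at least $\ln(2-e^{-\tau})\ge\tau/3$. The images of the drawings are thus $(K\Lambda,\tau/3)$-drawings. By Lemma~\ref{lem:straight}, $\X'$ is rich.
\end{proof}

\section{Postponed proofs}\label{sec:post}

\subsection{Deleting centers: Proof of Lemma~\ref{lem:delete}}

The argument is that of~\cite{CKM}, rearranged so that isolated pairs are handled by single swaps. Let $\xi=\eps^2$ and $\eta=\xi^{p+1}$, so that $\eta^3=20\theta$. Let $V_L(\ell)$ and $V_G(g)$ be the clusters of the two solutions, with ties broken arbitrarily.

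Say that $g\in G$ \emph{owns} $\ell\in L$ if $V_L(\ell)$ is nonempty and at most an $\eta$ fraction of its weight lies outside $V_G(g)$. Each $\ell$ has at most one owner. Call $g$ \emph{loose} if $V_G(g)$ is empty, or if at least an $\eta$ fraction of its weight lies in clusters of centers that $g$ does not own. A center that is not loose owns at least one center. If it owns exactly one, the two form an \emph{isolated pair}.

Let $k-m$ be the number of isolated pairs. An unpaired center of $G$ that is not loose owns at least two of the $m$ unpaired centers of $L$. Hence at least $m/2$ centers of $G$ are loose.

\emph{Isolated pairs.} For a pair $(\ell,g)$, let $I=V_L(\ell)\cap V_G(g)$. Then $w(V_L(\ell)\sd V_G(g))\le4\eta\,w(I)$. Also $\dist(\ell,g)^p\le2^p(\ell_c+g_c)$ for every $c\in I$. Therefore
\begin{equation}\label{eq:pairs}
\sum_{\text{pairs}}w\bigl(V_L(\ell)\sd V_G(g)\bigr)\dist(\ell,g)^p=O(\eta\Phi).
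\end{equation}
Let $\Delta=\sum_{\text{pairs}}\sum_{c\in I}w(c)(\ell_c-g_c)$. For each pair, consider swapping $\ell$ for $g$ in $L$ and sending $V_L(\ell)$ to $g$. By~\eqref{eq:detour} and~\eqref{eq:pairs}, the changes in cost sum to at most $-\Delta+O(\xi\Phi)$. By~\eqref{eq:stop}, they sum to at least $-\xi\Phi$. So $\Delta\le O(\xi\Phi)$.

For $g\in G$, let $g'$ be its partner if it is paired, and let $g'=g$ otherwise. For $c\in V_G(g)$, put $a_c=\dist(c,g')^p$. By~\eqref{eq:detour} and~\eqref{eq:pairs} again,
\begin{equation}\label{eq:hybrid}
\sum_cw(c)a_c\le\cost(G)+\Delta+O(\xi\Phi)\le\cost(G)+O(\xi\Phi).
\end{equation}
We will take $G^*=\{g':g\in G\setminus D\}$ for a set $D$ of $\lfloor\eta^3m\rfloor$ loose centers. This set has at most $k-|D|$ points and contains the $k-m$ paired centers of $L$, so $|L\sd G^*|\le2m$. If $\lfloor\eta^3m\rfloor=0$, we are done by~\eqref{eq:hybrid}. Assume otherwise, so that $k\ge2$.

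\emph{Loose centers.} For loose $g$, let $\pi(g)\in G\setminus\{g\}$ minimize $\dist(g,\pi(g)')$, and let $b_g$ be this distance. Put $q_c=\ell_c+a_c$, and write $Q(A)=\sum_{c\in A}w(c)q_c$. Then $Q(C)=O(\Phi)$.

Let $\ell$ be a center that $g$ does not own and for which $I=V_L(\ell)\cap V_G(g)$ is nonempty. For $c\in I$ and $\bar c\in V_L(\ell)\setminus I$, the route from $g$ through $c$, $\ell$ and $\bar c$ shows that $b_g^p\le4^p(q_c+q_{\bar c})$. The possible clients $\bar c$ carry more than an $\eta$ fraction of the weight of $V_L(\ell)$. Averaging over $\bar c$ and summing over $c$ gives
\[
w(I)\,b_g^p\le4^p\Bigl(Q(I)+\frac{w(I)}{\eta\,w(V_L(\ell))}\,Q(V_L(\ell))\Bigr).
\]
Sum this over all such $\ell$ and all loose $g$. The right sides total $O(\Phi/\eta)$. By the definition of loose centers, we get
\[
\sum_{g\text{ loose}}w(V_G(g))\,b_g^p=O(\Phi/\eta^2).
\]

The arcs $g\to\pi(g)$ form a graph with out-degrees at most one, which is $3$-colorable. One color class contains at least $m/6$ loose centers. Let $D$ consist of the $\lfloor\eta^3m\rfloor$ of them with the smallest values of $w(V_G(g))b_g^p$. These values sum to $O(\eta\Phi)$. For $g\in D$ we have $\pi(g)\notin D$, so the clients of $g$ can be sent to $\pi(g)'\in G^*$. By~\eqref{eq:detour}, this adds $O(\xi\Phi+\xi^{-p}\eta\Phi)=O(\xi\Phi)$ to~\eqref{eq:hybrid}.\qed

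\subsection{Spaces that are not geodesic: Proof of Proposition~\ref{prop:tight}}

For each bipartite graph, form a space whose points are its vertices and its edges. Two vertices, or two edges, are at distance $1$. A vertex and an edge are at distance $10$ if they are incident, and at distance $11$ otherwise.

To solve facility location, guess which of the two kinds of point are opened, and guess one open center of each such kind. If both kinds are opened, each client is at distance $0$ or $1$ from the solution, and the remaining choices are independent. If only one kind is opened, we have a covering problem with linear costs on the centers and a penalty for each uncovered client of the other kind. Its constraint matrix is a submatrix of the incidence matrix of a bipartite graph, or of the transpose, with an identity matrix appended. This matrix is totally unimodular, so linear programming solves the problem.

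Now take $K_{q,2q}$ with $q$ even. Let the vertices be the candidate centers, let the edges be clients of unit weight, and let $f=q/2$. Let $L$ be the larger side. Closing $a$ of its centers and opening $b\le q/2$ others changes the objective by at least $f(b-a)+a(q-b)\ge0$. So $L$ is locally optimal for $s\le q/2$. Its objective is $(2\cdot10^p+1)q^2$, while the smaller side has objective $(2\cdot10^p+\frac12)q^2$. The ratio exceeds $1$ and does not depend on $q$.\qed

\end{document}
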